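# The size of accurate linear and semidefinite formulations for E-Truck carbon footprint optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carbon-aware planning for an electric truck must track both the clock and the battery. The stage-expanded graph of Su, Lin and Chen discretizes neither, but its accuracy is certified only after the fact. We determine how small an accurate linear or semidefinite program can be when its constraints do not depend on the carbon forecast. We exhibit one fixed road, with fixed speeds and sixteen identical chargers, on which additive error ε requires size $\varepsilon^{-2+o(1)}$ over bounded continuous forecasts and $\varepsilon^{-1+o(1)}$ over bounded 1-Lipschitz forecasts. The bounds are unconditional, and the size of a semidefinite program is the order of its matrix. Both exponents are tight: a time- and battery-expanded graph attains them on every fixed instance with rational piecewise-linear data. On the same road, every station-wise Lagrangian relaxation with $K$ forecast-independent constraints has a worst-case gap of $\Omega(1/K)$ and $\Omega(1/K^2)$, respectively.

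---

The emissions of an electric truck (E-Truck) depend on where and when it charges. A carrier that wants clean electricity must therefore plan routes, speeds and charging together, while meeting a deadline. The road network and the vehicle change rarely, whereas the carbon forecast changes daily. It is natural to build the constraints of a model once and let each forecast enter through the objective.

Su, Lin and Chen [1] take this approach to their carbon footprint optimization (CFO) problem. With $N$ charging stops, their stage-expanded graph has only $N+1$ copies of the network, and their algorithm coordinates the stages through $2(N+1)$ prices. The alternative is to expand the network in time and battery level, for which they list a blow-up proportional to $\varepsilon^{-2}$ at error $O(\varepsilon)$ [2, Table 3]. The small model has only a posterior error bound. This leaves open whether cuts, extra variables or semidefinite constraints could give a model that is both small and accurate for every forecast.

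Earlier results do not settle this question. CFO is NP-hard and has an approximation scheme that slightly exceeds the battery capacity [3], but that hardness comes from route choice in growing networks. The theory of extended formulations [4–7] gives superpolynomial lower bounds for semidefinite programs [8], and recently exponential ones that also cover approximations [9]. These too concern growing combinatorial instances. To our knowledge, no lower bound in terms of ε was known for a fixed CFO instance, even for linear programs.

In this paper, we find the worst-case exponent for rational piecewise-linear instances. For bounded forecasts with Hölder exponent $\gamma\in[0,1]$, we prove the following. (i) On one fixed road, every forecast-independent linear or semidefinite formulation with error ε has size at least $\varepsilon^{-2/(1+\gamma)+o(1)}$. (ii) On every fixed instance with rational piecewise-linear data, a shortest-path formulation of size $O(\varepsilon^{-2/(1+\gamma)}\log(1/\varepsilon))$ has error ε and violates no constraint. (iii) On the same road, a station-wise relaxation with $K$ prices leaves a gap of $\Omega(K^{-1-\gamma})$ for some forecast.

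**Paper Outline.** Results explains the findings and the ideas behind them, and Discussion considers their consequences. Methods contains the model and the formal statements. All proofs are in the Supplementary Information.

## Results

### One road forces every accurate formulation to be large

Our road offers no choice of route or speed. The truck decides only when to start and stop each charging session. The difficulty comes from the concave charging curve, whose power halves at 80% state of charge (SoC). We call this moment the *knee* of a session. Because the power changes there, the footprint depends on the time of the knee.

Suppose that the truck never idles between stations and that the intermediate sessions have maximum length. A delay then passes unchanged from one station to the next, while a deviation in SoC is halved. The sixteen knees are shifted by

$$a+2^{15}b,\quad a+2^{14}b,\quad\dots,\quad a+b,$$

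where $a$ records the clock and $b$ records the battery. A forecast can thus probe sixteen projections of one two-dimensional state.

We read the digits of these shifts as points on a line over a finite field. The forecast rewards each knee at which a random low-degree polynomial takes a prescribed value. No plan collects all sixteen rewards. We show that certifying this at time resolution $h$ takes a matrix of order nearly $h^{-2}$, the number of time–battery states.

The proof follows the scheme of Lee, Raghavendra and Steurer [8], which tests a factorization against a signed density and replaces one factor by a low-degree square. Its positivity step adapts the equivalence-class argument of Grigoriev [10] and Schoenebeck [11]. Our rewards are dependent along every line, so degree cannot be measured by counting independent variables. We measure it by matrix rank, and show that a low-rank frequency interferes with very few lines. This yields the tight exponent.

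### Time and battery expansion attains the lower bound

With rational piecewise-linear data, every feasible plan is the mean of nearby feasible plans on a grid of step $h$. First-order errors cancel in this mean, so the grid loses only $O(h^{1+\gamma})$. The grid plans are the paths of a graph with $O(h^{-2}\log(1/h))$ arcs. Table 1 summarizes the resulting bounds.

**Table 1 | Size of forecast-independent formulations with error ε**

| Bounded forecasts | Semidefinite lower bound on our road | Linear upper bound on a fixed rational piecewise-linear instance |
|---|---|---|
| Continuous | $\varepsilon^{-2+o(1)}$ | $O(\varepsilon^{-2}\log(1/\varepsilon))$ |
| γ-Hölder | $\varepsilon^{-2/(1+\gamma)+o(1)}$ | $O(\varepsilon^{-2/(1+\gamma)}\log(1/\varepsilon))$ |
| Lipschitz | $\varepsilon^{-1+o(1)}$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |

### A fixed number of prices leaves a duality gap

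The algorithm of [1] solves a nonconvex problem at each station, so we treat it separately. With $K$ prices, two different mixtures of start times always look alike to the relaxation. A forecast can reward one mixture at one station and the other mixture at the next. The relaxation then collects both rewards for free, which no real plan can do.

## Discussion

For piecewise-linear data, expanding time and battery has the best possible worst-case dependence on accuracy, up to subpolynomial factors. No forecast-independent family of linear or semidefinite constraints improves the exponent. Smoothness of the forecast does improve it: Lipschitz forecasts need only about the square root of the size needed in general.

Two questions remain open. We do not know how few stations suffice for the semidefinite bound. We also do not know whether strictly convex energy consumption, which our upper bound excludes, forces a larger exponent.

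## Methods

### System model

An *instance* consists of all data of the CFO problem [1, Eq. (12)] except the intensities at the stations. The truck's state is its time and SoC, $(\tau,\beta)$, initially $(0,\beta_0)$.

In each stage the truck drives a subpath. Driving segment $e$ in an allowed time $t$ changes the state by $(t,-c_e(t))$. Constraints (7) and (9) of [1] are inequalities, so the plan may then idle and write off charge. The resulting state must lie in $[0,T]\times[\alpha B,B]$, where $T$ is the deadline, $B$ the capacity and α the reserve ratio.

At each of at most $N$ stops, the truck waits for a time $t_w\in[t_w^{lb},t_w^{ub}]$ and charges for a time $t_c\le t_c^{ub}$. The charging curve $\Phi_v$ is concave and increases strictly until it reaches $B$. Any further time counts as idling. With efficiency η, a session that starts at time $s$ with SoC β emits

$$\frac1\eta\int_0^{t_c}\pi_v(s+\xi)\,\Phi_v'\big(\Phi_v^{-1}(\beta)+\xi\big)\,d\xi. \tag{1}$$

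The footprint $F_\pi(P)$ of a plan $P$ is the sum of these terms plus $\pi_0(\beta_0-\beta_d)_+$. Here $\beta_d$ is the final SoC and $\pi_0$ is part of the instance. We write $\mathrm{OPT}(\pi)$ for the minimum footprint.

For $\gamma\in[0,1]$, let $\mathcal F_\gamma$ be the set of forecasts in which every $\pi_v:\mathbb R\to[\frac12,\frac32]$ is continuous and satisfies $|\pi_v(t)-\pi_v(t')|\le|t-t'|^\gamma$ for $t\ne t'$. For $\gamma=0$ the last condition is automatic.

### Forecast-independent formulations

We use the model of [7], relaxed to allow errors in the objective.

**Definition 1.** An *ε-formulation of size $r$* for $\mathcal F_\gamma$ consists of an affine section $\mathcal S$ of the cone of real positive semidefinite $r\times r$ matrices, a point $X_P\in\mathcal S$ for each feasible plan $P$, and an affine function $L_\pi$ for each $\pi\in\mathcal F_\gamma$, such that

- (a) $|L_\pi(X_P)-F_\pi(P)|\le\varepsilon$ for all $P$ and π;
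- (b) $L_\pi(X)\ge\mathrm{OPT}(\pi)-\varepsilon$ for all $X\in\mathcal S$ and all π.

The objective may depend on the forecast in any way, at any computational cost. A linear program with $r$ nonnegative variables is the diagonal case. In particular, a shortest-path formulation with $r$ arcs has size $r$.

### A fixed road with a tight lower bound

The road $\mathcal R$ is a directed path from the origin through stations $1,\dots,16$ to the destination. Each of its 17 segments takes time 4000 and uses energy 900. We set

$$B=\beta_0=1000,\quad N=16,\quad T=75967,\quad t_c^{ub}=501,\quad t_w\in[0,2],\quad \alpha=\pi_0=0,\quad\eta=1.$$

Every station has $\Phi(t)=2t$ on $[0,400]$ and $\Phi(t)=400+t$ on $[400,600]$. In units of 1 kWh and 7.2 seconds, the battery reaches 80% in 48 minutes, as in [1].

**Theorem 1.** For every $\gamma\in[0,1]$ and $\delta>0$, and all sufficiently small $\varepsilon>0$, every ε-formulation of $\mathcal R$ for $\mathcal F_\gamma$ has size at least $\varepsilon^{-2/(1+\gamma)+\delta}$.

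On $\mathcal R$, the optimum lies between two positive constants, so the same exponent holds for relative error. When the objective is affine in the forecast, an accurate optimal value is enough to force the bound.

**Corollary 1.** The bound of Theorem 1 also holds for every affine section $\mathcal S$ with affine objectives $L_\pi$ that depend affinely on π and satisfy $|\inf_{\mathcal S}L_\pi-\mathrm{OPT}(\pi)|\le\varepsilon$ on $\mathcal R$ for all $\pi\in\mathcal F_\gamma$.

The next theorem shows that the exponent cannot be increased.

**Theorem 2.** Fix a feasible instance with rational data and piecewise-linear functions $c_e$ and $\Phi_v$. For $\gamma\in[0,1]$ and $0<\varepsilon\le\frac12$, it has a shortest-path ε-formulation for $\mathcal F_\gamma$ of size $O(\varepsilon^{-2/(1+\gamma)}\log(1/\varepsilon))$, where the constant depends on the instance. Every source–sink path represents a feasible plan, and its length is that plan's footprint.

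### Station-wise Lagrangian relaxations

A *$K$-price relaxation* of $\mathcal R$ has forecast-independent functions $\delta_1,\dots,\delta_K$ that are nonpositive on feasible plans. Each is a sum of sixteen arbitrary real terms, the $j$th depending only on session $j$. The value of the relaxation is

$$D^*(\pi)=\sup_{\lambda\ge0}\ \inf\Big(F_\pi+\sum_i\lambda_i\delta_i\Big).$$

The infimum ranges over a set containing every tuple of sessions in which each session comes from some feasible plan.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For every $\gamma\in[0,1]$ and every $K$-price relaxation of $\mathcal R$, some $\pi\in\mathcal F_\gamma$ satisfies $\mathrm{OPT}(\pi)-D^*(\pi)\ge c_0(K+3)^{-1-\gamma}$.

In the dual of [1], fixing $t_w=0$ and the final state $(T,0)$ can only raise the value, and it gives a relaxation of this kind with $K=34$. At a feasible iterate, the posterior bound of [1, Theorem 3] equals the footprint minus the current dual value. For some forecast, that bound therefore stays above a positive constant however many iterations are run.

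### Discussion on model limitation

Theorem 1 bounds formulation size. It does not bound running time, and it does not cover constraints generated after the forecast is known. It is asymptotic, with large constants, and its forecasts vary on a time scale of order $\varepsilon^{1/(1+\gamma)}$. It therefore does not contradict the performance reported in [1] on real data. The constant in Theorem 2 may be exponential in the size of the instance.

## References

1. Su, J., Lin, Q. & Chen, M. Optimizing carbon footprint in long-haul heavy-duty E-Truck transportation. *Nat. Commun.* https://doi.org/10.1038/s41467-025-64792-2 (2025).
2. Su, J., Lin, Q. & Chen, M. Follow the sun and go with the wind: carbon footprint optimized timely e-truck transportation. In *Proc. ACM e-Energy* 159–171 (2023).
3. Su, J., Lin, Q., Chen, M. & Zeng, H. Minimizing carbon footprint for timely e-truck transportation: hardness and approximation algorithm. In *Proc. IEEE CDC* 7773–7778 (2023).
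4. Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* **43**, 441–466 (1991).
5. Gouveia, J., Parrilo, P. A. & Thomas, R. R. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264 (2013).
6. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. & de Wolf, R. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**, 17 (2015).
7. Braun, G., Pokutta, S. & Zink, D. Affine reductions for LPs and SDPs. arXiv:1410.8816.
8. Lee, J. R., Raghavendra, P. & Steurer, D. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC* (2015).
9. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578 (2026).
10. Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.* **259**, 613–622 (2001).
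11. Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. In *Proc. FOCS* (2008).
12. Ben-Eliezer, I., Hod, R. & Lovett, S. Random low-degree polynomials are hard to approximate. *Comput. Complex.* **21**, 63–81 (2012).

## Supplementary Information

Throughout, $\theta_j=2^{16-j}$ for $1\le j\le16$.

### 1. A matrix with no small approximate factorization

Fix a prime $p>2^{15}$, so that the $\theta_j$ are distinct in $\mathbb F_p$, and let $k\ge2$. For $(t,\mathbf y)\in\mathbb F_p\times\mathbb F_p^k$, let $\nu(t,\mathbf y)$ be the vector of all monomials of total degree at most 7. For a square matrix $Q$ over $\mathbb F_p$ of matching order, put $f_Q=\nu^{\mathsf T}Q\nu$. This polynomial has degree at most 14.

Let $\kappa=(1,0,\dots,0)\in\mathbb F_p^{16}$. For a *row* $x=(\mathbf a,\mathbf b)\in\mathbb F_p^k\times\mathbb F_p^k$, define

$$M(x,Q)=\#\{j:\ f_Q(\theta_j,\mathbf a+\theta_j\mathbf b)\ne\kappa_j\}.$$

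A univariate polynomial of degree at most 14 with 15 roots is zero. Hence $1\le M\le16$. Put $\Lambda=(16p)^4$.

**Proposition 1.** Suppose that real positive semidefinite $r\times r$ matrices $U_x,V_Q$ satisfy

$$\big|\operatorname{tr}(U_xV_Q)-(M(x,Q)-\tfrac12)\big|\le\frac1{4\Lambda}\qquad\text{for all }x,Q.$$

Then $r\ge p^{\,2k-O_p(\sqrt k\log k)}$.

All expectations over $x$ and $Q$ are uniform. Let $\zeta=e^{2\pi i/p}$. The characters of $Q$ are $e_\chi(Q)=\zeta^{\sum_{u,v}\chi_{uv}Q_{uv}}$, indexed by matrices χ.

For $\xi\in\mathbb F_p^{16}$, let $|\xi|$ be its number of nonzero entries, and set

$$D_x(\xi)=\sum_j\xi_j\nu_j\nu_j^{\mathsf T},\qquad \nu_j=\nu(\theta_j,\mathbf a+\theta_j\mathbf b).$$

Any eight of the $\nu_j$ are independent, because their coordinates $1,t,\dots,t^7$ form a Vandermonde matrix. Thus

$$\operatorname{rank}D_x(\xi)=|\xi|\qquad\text{whenever }|\xi|\le8. \tag{2}$$

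Our signed density is

$$W_x(Q)=\sum_{|\xi|\le4}\zeta^{-\xi\cdot\kappa}\,e_{D_x(\xi)}(Q).$$

It is real, and $|W_x|\le\Lambda$. By (2), for each $j$ and each $c\in\mathbb F_p$, exactly one term survives in $\mathbb E_Q[W_x\,\zeta^{c(\nu_j^{\mathsf T}Q\nu_j-\kappa_j)}]$, and that term equals 1. Averaging over $c$ gives $\mathbb E_Q[W_x\mathbf 1\{\nu_j^{\mathsf T}Q\nu_j=\kappa_j\}]=1$. Therefore

$$\mathbb E_QW_x=1,\qquad \mathbb E_Q[W_xM(x,Q)]=0. \tag{3}$$

Expand $\nu(t,\mathbf a+t\mathbf b)=\sum_{i=0}^7t^iv_i$, and let $H_x$ be the span of $v_0,\dots,v_7$. It contains every $\nu_j$. Call a symmetric matrix χ *good for $x$* if $\dim(\operatorname{Im}\chi\cap H_x)\le2$, and *bad for $x$* otherwise.

**Lemma 1.** If $\chi,\chi'$ are good for $x$ and $\operatorname{Im}(\chi-\chi')\subseteq H_x$, then $\operatorname{rank}(\chi-\chi')\le4$.

*Proof.* Write $H=H_x$, $I=\operatorname{Im}\chi\cap H$ and $I'=\operatorname{Im}\chi'\cap H$. Orthogonal complements refer to the standard bilinear form. By symmetry, $\chi-\chi'$ vanishes on $H^\perp$.

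Let $Y=\{y:\chi y\in H\}$, which also equals $\{y:\chi'y\in H\}$. Then $\chi-\chi'$ maps $Y+H^\perp$ into $I+I'$. Since $Y=(\chi H^\perp)^\perp$, the codimension of $Y+H^\perp$ is $\dim(\chi H^\perp\cap H)$. As $\chi H^\perp=\chi'H^\perp$, this is at most $\dim(I\cap I')$. Hence

$$\operatorname{rank}(\chi-\chi')\le\dim(I+I')+\dim(I\cap I')=\dim I+\dim I'\le4.\qquad\blacksquare$$

**Lemma 2.** Let $A(Q)=\sum_\chi\hat A(\chi)e_\chi(Q)$ be a complex matrix-valued function whose frequencies χ are all good for $x$. Then $\mathbb E_Q[W_x\|A\|_F^2]\ge0$.

*Proof.* For good matrices, write $\chi\sim\chi'$ if $\chi'-\chi=D_x(\xi)$ for some ξ with $|\xi|\le4$. This ξ is unique by (2). The expectation $\mathbb E_Q[W_xe_{\chi-\chi'}]$ equals $\zeta^{-\xi\cdot\kappa}$ in that case and is zero otherwise.

If two good matrices differ by $D_x(\xi)$ with $|\xi|\le8$, then Lemma 1 and (2) force $|\xi|\le4$. So $\sim$ is an equivalence relation. In each class $C$, fix $\chi_C$ and write $\chi=\chi_C+D_x(\xi_\chi)$ with $|\xi_\chi|\le4$. By the same observation, the vector belonging to a pair $\chi,\chi'\in C$ is $\xi_{\chi'}-\xi_\chi$. Expanding the square gives

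$$\mathbb E_Q[W_x\|A\|_F^2]=\sum_C\Big\|\sum_{\chi\in C}\zeta^{\xi_\chi\cdot\kappa}\hat A(\chi)\Big\|_F^2\ge0.\qquad\blacksquare$$

Put $\Gamma(L)=(Lp)^{\sqrt{2L}}$ for $L\ge1$. The next lemma is a crude form of a known estimate for Reed–Muller codes; see [12] for the binary case.

**Lemma 3.** If the polynomials of degree at most 2, restricted to $Y\subseteq\mathbb F_p^k$, span a space of dimension at most $L$, then $|Y|\le\Gamma(L)$.

*Proof.* Fix a graded monomial order. Call a monomial standard if, as a function on $Y$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $Y$, so there are $|Y|$ of them. Their divisors are standard, and their exponents are below $p$.

At most $L$ of them have degree at most 2, so at most $L$ variables occur in them. A standard monomial in $v$ distinct variables has $v(v+1)/2$ square-free divisors of degree 1 or 2. Hence $v\le\sqrt{2L}$, and there are at most $(Lp)^{\sqrt{2L}}$ standard monomials. ∎

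**Lemma 4.** A symmetric matrix χ of rank at most $L$ is bad for at most $36\,\Gamma(L)^2$ rows.

*Proof.* Regard vectors as linear functionals on polynomials of degree at most 7. Then $v_i(f)$ is the coefficient of $t^i$ in $f(t,\mathbf a+t\mathbf b)$. Suppose that χ is bad for $x=(\mathbf a,\mathbf b)$. Below, $g$ ranges over polynomials in $\mathbf y$ of degree at most 2.

The space $\operatorname{Im}\chi\cap H_x$ has dimension at least 3. It therefore contains a vector $w=\sum_{l\ge i}\lambda_lv_l$ with $2\le i\le7$ and $\lambda_i=1$. The polynomial $f=t^ig(\mathbf y/t)$ is homogeneous of degree $i$, so $w(f)=f(1,\mathbf b)=g(\mathbf b)$. Thus evaluation at $\mathbf b$ lies in the image of $\operatorname{Im}\chi$ under a linear map that depends only on $i$. By Lemma 3, there are at most $6\Gamma(L)$ possible values of $\mathbf b$.

Now fix $\mathbf b$. The same space is not contained in the span of $v_6,v_7$. It therefore contains a vector $w=\sum_l\lambda_lv_l$ with $\lambda_i=1$ for some $0\le i\le5$. The polynomial $f=t^ig(\mathbf y-t\mathbf b)$ has degree at most 7 and restricts to $t^ig(\mathbf a)$ on the line. So $w(f)=g(\mathbf a)$, and Lemma 3 leaves at most $6\Gamma(L)$ values of $\mathbf a$. ∎

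**Proof of Proposition 1.** We may assume $r\le p^{2k}$.

*Step 1: a negative eigenvalue.* Let $\bar U=\mathbb E_xU_x$. Restrict to the range of $\bar U$, and replace $U_x$ by $\bar U^{-1/2}U_x\bar U^{-1/2}$ and $V_Q$ by $\bar U^{1/2}V_Q\bar U^{1/2}$. This preserves $\operatorname{tr}(U_xV_Q)$ and does not increase the order. Now $\mathbb E_xU_x=I$, and hence $\operatorname{tr}V_Q\le16$.

By Markov's inequality, $G=\{x:\operatorname{tr}U_x\le2r\}$ contains at least half of the rows. Define

$$Z_Q=\mathbb E_x[\mathbf 1_G(x)W_x(Q)U_x].$$

Its eigenvalues lie in $[-\Lambda,\Lambda]$. By (3) and the hypothesis, $\mathbb E_Q[W_x\operatorname{tr}(U_xV_Q)]\le-\frac14$ for every $x$. Thus $\mathbb E_Q\operatorname{tr}(Z_QV_Q)\le-\frac18$, and so $\mathbb E_Q\max\{0,-\lambda_{\min}(Z_Q)\}\ge\frac1{128}$.

Put $\omega=1/1024$. It follows that $\lambda_{\min}(Z_Q)\le-4\omega$ with probability at least $1/(256\Lambda)$.

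*Step 2: a low-degree witness.* Let $R_Q=(I-Z_Q/\Lambda)^\ell$ and $J=\mathbb E_Q\operatorname{tr}R_Q^2$. Step 1 gives

$$J\ge\frac{(1+4\omega/\Lambda)^{2\ell}}{256\Lambda}.$$

Eigenvalues of $Z_Q$ above $-2\omega$ contribute at most $r(1+2\omega/\Lambda)^{2\ell}$ to $J$. For a suitable $\ell=O_p(k)$, their share of $J$ is at most $\omega/(2\Lambda)$. Then

$$\mathbb E_Q\operatorname{tr}(Z_QR_Q^2)\le-2\omega\Big(1-\frac{\omega}{2\Lambda}\Big)J+\frac\omega2J\le-\omega J. \tag{4}$$

Every frequency of $Z_Q$ is symmetric of rank at most 4. So every frequency of $R_Q$ is symmetric of rank at most $4\ell$.

*Step 3: removing bad frequencies.* Write $\mathbf 1_G(x)U_x^{1/2}R_Q=A_x(Q)+B_x(Q)$, where $A_x$ collects the frequencies that are good for $x$ and $B_x$ collects the rest. Parseval's identity and $\mathbb E_xU_x=I$ give

$$\mathbb E\|A_x\|_F^2+\mathbb E\|B_x\|_F^2\le J.$$

Put $\varrho=36\,\Gamma(4\ell)^2p^{-2k}$. Since $U_x\preceq2rI$ on $G$, Lemma 4 gives

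$$\mathbb E\|B_x\|_F^2\le2r\sum_\chi\|\hat R(\chi)\|_F^2\,\Pr_x[\chi\text{ is bad for }x]\le2r\varrho J.$$

By Lemma 2 and the Cauchy–Schwarz inequality,

$$\mathbb E_Q\operatorname{tr}(Z_QR_Q^2)=\mathbb E\big[W_x\|A_x+B_x\|_F^2\big]\ge-\Lambda\,\mathbb E\big[2\|A_x\|_F\|B_x\|_F+\|B_x\|_F^2\big]\ge-3\Lambda J\sqrt{2r\varrho}.$$

Comparing with (4) yields $r\ge\omega^2/(18\Lambda^2\varrho)$. Finally, $\log\Gamma(4\ell)=O_p(\sqrt k\log k)$. ∎

### 2. Plans and forecasts on the road

**Feasible plans.** A full battery cannot cover two segments, so every feasible plan stops exactly once at each station. Session $j$ starts at a time $s_j$ with SoC in $[0,100]$, passes SoC 800 at its knee $m_j$, and ends at a time $e_j$ with SoC at least 900. Hence

$$d_j^-:=m_j-s_j\in[350,400],\qquad d_j^+:=e_j-m_j\in[100,151].$$

The total energy charged, $E$, is at least $E_0=17\cdot900-1000=14300$.

The idle times, written-off charges and unused charging times are

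$$w_j=s_{j+1}-e_j-4000,\qquad z_j=d_j^++2d_{j+1}^--900\qquad(1\le j\le15),$$

$$\rho_j=501-d_j^--d_j^+\qquad(2\le j\le15).$$

They are nonnegative on feasible plans. Let $S$ be their sum, an affine function of the event times.

Put $\bar m_j=4350+4501(j-1)$ and $u_j=m_j-\bar m_j$. Substitution gives

$$u_{j+1}-u_j=399-d_{j+1}^-+z_j+w_j=\tfrac12(d_j^+-102+z_j)+w_j. \tag{5}$$

Use the first form at $j$ and the second at $j+1$. For $1\le j\le14$,

$$|u_j-3u_{j+1}+2u_{j+2}|=|z_{j+1}-z_j+2w_{j+1}-w_j-\rho_{j+1}|\le2S. \tag{6}$$

Equation (5) also gives $u_{j+1}\ge u_j-1$. We have $u_1\ge0$, and the deadline gives $u_{16}\le2$. Relative to $\bar m_j$, the start, knee and end therefore lie in the disjoint *windows*

$$[-415,-333],\qquad[-15,17],\qquad[85,168].$$

**A two-parameter family.** For $0\le a\le1$ and $0\le2^{15}b\le1$, define the plan $P(a,b)$ by

$$u_j=a+\theta_jb,\qquad d_j^-=399+\theta_jb\ \ (j\ge2),\qquad d_j^+=102-\theta_jb\ \ (j\le15),$$

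with $d_1^-=350$ and $d_{16}^+=100$. All $w_j,z_j,\rho_j$ vanish. The truck waits $u_1\le2$ at the first station, the SoC and session-length bounds hold, and $u_{16}\le2$. So $P(a,b)$ is feasible, with $S=0$ and $E=E_0$.

**Lemma 5.** There are absolute constants $0<c_0\le c_1/4$ with the following property. Let $\gamma\in[0,1]$, $0<h\le1$ and $\Delta=c_0h^{1+\gamma}$. At each station, choose either the start or the knee, and a possibly empty set of *marks* in its window, at mutual distance at least $h$. Then some $\pi\in\mathcal F_\gamma$ satisfies

$$F_\pi=E+c_1S-\Delta\sum_{j=1}^{16}\psi_j \tag{7}$$

on every tuple of sessions whose events lie in their windows. Here $\psi_j\in[0,1]$ equals 1 if the chosen event of station $j$ is on a mark, and equals 0 if it is at least $h/12$ from every mark.

*Proof.* If $\pi_j=1+G_j'$, then (1) gives

$$F_\pi=E+\sum_j\big[-2G_j(s_j)+G_j(m_j)+G_j(e_j)\big].$$

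The windows are disjoint and $S$ is affine. We can therefore fix smooth compactly supported functions $G_j^0$, affine on each window, for which the displayed sum equals $S$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac1{12},\frac1{12})$ with $\psi(0)=1$. Set

$$G_j(t)=c_1G_j^0(t)-\sigma_j\Delta\sum_{\text{marks }\tau}\psi\Big(\frac{t-\tau}h\Big),$$

where $\sigma_j=1$ for a knee and $\sigma_j=-\frac12$ for a start. The bumps are disjoint and do not meet the other windows, so (7) holds.

The derivative of the bump term is $O(c_0h^\gamma)$ and has Lipschitz constant $O(c_0h^{\gamma-1})$. Its γ-Hölder constant is thus $O(c_0)$. The derivative of $c_1G_j^0$ has supremum and γ-Hölder constant $O(c_1)$. Small enough constants give $\pi\in\mathcal F_\gamma$. ∎

### 3. Proofs of Theorem 1 and Corollary 1

We use the factorization theorem [5, 6] in the form proved in [7, Theorem 3.5]. Suppose that affine functions $L_i$ are nonnegative on an affine section of the $r\times r$ positive semidefinite cone, and that the points $X_j$ lie in this section. Then $L_i(X_j)=\operatorname{tr}(U_jV_i)$ for positive semidefinite matrices $U_j,V_i$ of order at most $r+1$.

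**Proof of Theorem 1.** Fix a prime $p>2^{15}$ and put $q=3\cdot2^{16}p$. Let $k$ be the largest integer for which $h=q^{-k}$ and $\Delta=c_0h^{1+\gamma}$ satisfy $\varepsilon\le\Delta/(4\Lambda)$. Then $q^k=\Theta_p(\varepsilon^{-1/(1+\gamma)})$.

*The forecasts.* Call an integer $n\in[0,q^k)$ *admissible* if all its base-$q$ digits are below $q/3$. Let $[n]\in\mathbb F_p^k$ be its digit vector modulo $p$. Given $Q$, mark the knee time $\bar m_j+hn$ whenever $n$ is admissible and $f_Q(\theta_j,[n])=\kappa_j$. Let $\pi^Q$ be the forecast from Lemma 5. We claim that

$$\mathrm{OPT}(\pi^Q)\ge E_0-15\Delta. \tag{8}$$

By (7), a feasible plan costs at least this much if some $\psi_j=0$. The same holds if $S>h/4$, since then $c_1S\ge\Delta$.

In the remaining case, there are marked integers $n_j$ with $|u_j-hn_j|<h/12$ for all $j$. By (6),

$$h\,|n_j-3n_{j+1}+2n_{j+2}|<2S+h/2\le h.$$

Hence $n_j+2n_{j+2}=3n_{j+1}$. Neither side has a carry in base $q$, so the vectors $[n_j]$ satisfy the same recurrence. Put $\mathbf b=[n_{15}]-[n_{16}]$ and $\mathbf a=[n_{16}]-\mathbf b$. Downward induction gives $[n_j]=\mathbf a+\theta_j\mathbf b$ for all $j$. But then $M((\mathbf a,\mathbf b),Q)=0$, which is impossible. This proves (8).

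*The plans.* Given a row $x=(\mathbf a,\mathbf b)$, let $n_{\mathbf a},n_{\mathbf b}$ be the integers with these base-$q$ digits, taken in $\{0,\dots,p-1\}$. Each $n_{\mathbf a}+\theta_jn_{\mathbf b}$ is admissible, and its digit vector modulo $p$ is $\mathbf a+\theta_j\mathbf b$. So $P_x=P(hn_{\mathbf a},hn_{\mathbf b})$ is feasible, and (7) gives

$$F_{\pi^Q}(P_x)=E_0-16\Delta+\Delta M(x,Q). \tag{9}$$

*The factorization.* Take an ε-formulation of size $r$, and consider the affine functions

$$\big(L_{\pi^Q}-E_0+\tfrac{31}2\Delta\big)/\Delta.$$

By (8) and condition (b), they are nonnegative on $\mathcal S$. By (9) and condition (a), their values at $X_{P_x}$ are within $1/(4\Lambda)$ of $M(x,Q)-\frac12$. The factorization theorem and Proposition 1 give

$$r+1\ge p^{\,2k-o(k)}=\varepsilon^{-\frac2{1+\gamma}\cdot\frac{\log p}{\log q}+o(1)}\qquad(\varepsilon\to0).$$

Since $\log p/\log q\to1$ as $p\to\infty$, a large enough $p$, depending on δ, proves the theorem. ∎

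**Proof of Corollary 1.** Condition (b) holds by assumption. The preceding proof uses condition (a) only for the plans $P_x$ and forecasts $\pi^Q$. Construct these with $4\varepsilon$ in place of ε. It suffices to verify (a) for them with error $4\varepsilon$.

Let $\mathcal C\subseteq\mathcal F_\gamma$ be the convex hull of the finitely many forecasts $\pi^Q$ and $2-\pi^Q$. Fix $x$ and put $g(\pi,X)=L_\pi(X)-F_\pi(P_x)$. This function is affine in each argument, and $\inf_Xg(\pi,X)\le\varepsilon$ for every $\pi\in\mathcal C$. Since $\mathcal C$ is compact, the minimax theorem gives one $X\in\mathcal S$ with $g(\pi,X)\le2\varepsilon$ for all $\pi\in\mathcal C$.

The plan $P_x$ is optimal for the constant forecast 1, so $g(1,X)\ge-\varepsilon$. Hence

$$g(\pi^Q,X)=2g(1,X)-g(2-\pi^Q,X)\ge-4\varepsilon.$$

Take $X_{P_x}=X$. ∎

### 4. Proof of Theorem 2

All constants in this section depend on the instance.

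*Types.* A plan is a sequence of moves of the state $(\tau,\beta)$: driving a segment, idling, writing off charge, waiting and charging. Its *type* records

- the route and the stops;
- the linear piece of $c_e$ used on each segment;
- the pieces of $\Phi_v$ in which each session starts and ends;
- the piece of the terminal cost.

There are finitely many types. The state sequences of the feasible plans of one type form a rational polytope. Each constraint of this polytope involves one state or two consecutive states.

Let $\Pi_v$ be an antiderivative of $\pi_v$, and integrate (1) piece by piece. On each polytope, $F_\pi$ is an affine function plus a fixed linear combination of terms $\Pi_v(t)$, where each $t$ is affine in the states.

*Rounding.* Let $n_0$ be a common denominator of the vertices of all these polytopes, and let $n\ge2$. Write a plan as a convex combination $P=\sum_i\mu_iP_i$ of the vertices of its polytope. With $U$ uniform in $[0,1)$, put

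$$N_i=\Big\lfloor U+n\sum_{l\le i}\mu_l\Big\rfloor-\Big\lfloor U+n\sum_{l<i}\mu_l\Big\rfloor,\qquad P'=\sum_i\frac{N_i}nP_i.$$

The $N_i$ are nonnegative integers with sum $n$, mean $n\mu_i$ and $|N_i-n\mu_i|\le1$. So $P'$ is a feasible plan of the same type, has mean $P$, and lies within $O(1/n)$ of $P$. Its states lie on the grid of step $1/(n_0n)$.

For $\pi\in\mathcal F_\gamma$,

$$|\Pi_v(t')-\Pi_v(t)-\pi_v(t)(t'-t)|\le|t'-t|^{1+\gamma}.$$

The linear terms vanish in expectation, so

$$|\mathbb E F_\pi(P')-F_\pi(P)|=O(n^{-1-\gamma}). \tag{10}$$

*The graph.* For each type, form one layer of allowed grid states per position in the state sequence. Each layer has $O(n^2)$ nodes. The allowed successors of a state form an interval on a line, and the direction of that line depends only on the type and the move.

On each line of that direction, build a balanced binary tree, directed toward its leaves, with one leaf leading to each state of the next layer. Join each state of the current layer to the $O(\log n)$ subtrees that partition its interval. Give all types a common source and sink. The resulting acyclic graph has $O(n^2\log n)$ arcs, and its source–sink paths represent exactly the feasible grid plans.

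*The arc lengths.* The quantity $\tau-\Phi_v^{-1}(\beta)$ is constant during a session. So the session's footprint is the increase of

$$\Psi_v(\tau,\beta)=\frac1\eta\int_0^{\Phi_v^{-1}(\beta)}\pi_v\big(\tau-\Phi_v^{-1}(\beta)+\xi\big)\Phi_v'(\xi)\,d\xi.$$

For each charging move, put $-\Psi_v$ on the arcs leaving its initial state and $+\Psi_v$ on the arc entering its final state. Put the terminal cost on the arcs into the sink, and zero elsewhere. Path lengths now equal footprints.

Let $\mathcal S$ be the unit-flow polytope, and let $X_P$ be the expected incidence vector of the path of $P'$. Condition (b) holds with no error, because every path is a feasible plan. Condition (a) follows from (10) with $n=\Theta(\varepsilon^{-1/(1+\gamma)})$. ∎

### 5. Proof of Theorem 3

Put $h=1/(K+3)$ and $P_i=P(ih,0)$ for $0\le i\le K+2$. To each $i$, attach the vector in $\mathbb R^{K+1}$ formed by $ih$ and the station-2 terms of $\delta_1(P_i),\dots,\delta_K(P_i)$. These $K+3$ vectors are affinely dependent. As in Radon's theorem, there are probability distributions $\mu,\mu'$ on the indices, with disjoint supports, under which the vectors have the same mean.

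Mark the start of session 2 in $P_i$ for each $i$ in the support of μ. Mark the start of session 3 in $P_i$ for each $i$ in the support of $\mu'$. Use no other marks, and take π and Δ from Lemma 5.

Every feasible plan satisfies $s_3-s_2=4501+w_2-\rho_2$. If both $\psi_2$ and $\psi_3$ are positive, the disjoint supports force $S\ge5h/6$, and so $c_1S\ge\Delta$. In every case, (7) gives $F_\pi\ge E_0-\Delta$. Thus $\mathrm{OPT}(\pi)\ge E_0-\Delta$.

Now draw $i\sim\mu$ and $i'\sim\mu'$. Take session 2 from $P_i$ and all other sessions from $P_{i'}$. This tuple has $E=E_0$ and $\psi_2=\psi_3=1$. Because the means agree, $S$ has mean zero, and each $\delta_l$ has the same mean as $\delta_l(P_{i'})$, which is nonpositive.

For every $\lambda\ge0$, the Lagrangian therefore has mean at most $E_0-2\Delta$. Hence $D^*(\pi)\le E_0-2\Delta$, and the gap is at least $\Delta=c_0(K+3)^{-1-\gamma}$. ∎
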